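# The exact cost of confounding for dimension-reduced treatment regimes when the number of covariates grows

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension reduction for individualized treatment regimes assumes that the treatment effect depends on a few linear combinations of $p$ covariates, while confounding may involve all of them. We determine what this costs when $p$ grows with the sample size $n$. We consider bounded outcomes, a Lipschitz effect with a fixed number of indices, and i.i.d. covariates with a known, positive, Lipschitz density on an interval. The propensity score lies in $[\eta,1-\eta]$. Its gradient and that of the outcome regression have $L^2$ norms at most $L_e$ and $L_m$. If $\log n\ll p=n^{o(1)}$, the minimax regret is asymptotic to
$$\frac{C_P L_eL_m}{2\eta(1-\eta)}\cdot\frac{\log(p/\log n)}{\log n},$$
whether or not the effect subspace is known. Here $C_P$ is the Poincaré constant of one covariate. Uniform consistency is possible exactly when $p=n^{o(1)}$, although $p=o(n)$ suffices in a randomized trial. A learner based on pairs of observations attains the constant. Maximizing the usual outcome-weighted value over a class of moderate VC dimension costs at least twice as much, for all weights that are computed from covariates and treatments, are at least one, and have mean square $n^{o(1)}$. This factor of two amounts to squaring the sample size. We also give lower bounds for estimating the subspace.

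## 1 Introduction

An individualized treatment regime (ITR) uses a patient's covariates to choose a treatment. Its regret is the expected outcome lost relative to the best rule. Outcome-weighted learning (OWL) selects a rule by maximizing a weighted average of the observed outcomes (Zhao et al., 2012). In an observational study, the weights must also remove confounding.

Son, Lila and Chan (2026) combine OWL with sufficient dimension reduction and the kernel balancing weights of Wong and Chan (2018). They assume that the conditional treatment effect depends only on $B^\top X$. Unlike joint dimension reduction (Huang and Chan, 2017), their model lets treatment assignment depend on all of $X$. For fixed $p$, they establish consistency of the weights, the subspace and the rule. Their Remark S1 gives subspace rates for growing $p$ when the propensity score is known, and leaves the case of estimated weights open. We ask how much can be achieved in that case, by any method and by weighting.

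For fixed $p$, the limits of confounding adjustment have been studied extensively. Robins and Ritov (1997) showed that some regularity of the nuisance functions is needed. Robins et al. (2008, 2009) developed higher-order estimators and lower bounds of order $n^{-4s/(4s+p)}$ for average smoothness $s<p/4$. Kennedy et al. (2024) treated conditional effects at a point. Later work covers level sets (Bonvini et al., 2023), global losses (Liu and Neykov, 2026) and design smoothness (Hou and Li, 2026). These rates carry constants that depend on $p$. Once $p\gg\log n$, the power of $n$ tends to one and the answer lies entirely in those constants.

In growing dimension, Zeng et al. (2024) study discrete covariates without smoothness, and Cytrynbaum (2026) studies efficiency in randomized experiments. Bizeul and Klartag (2025) obtain the squared-error rate $\log p/\log n$, up to constants and in a subexponential range of $n$, for regression on a Lipschitz function of all covariates. Related scales appear in Sobolev approximation (Kühn et al., 2016) and kernel regression (Ghorbani et al., 2021). Our target is instead low-dimensional, and a trial learns it at a polynomial rate.

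We find the minimax regret, including its leading constant, for independent covariates with a known distribution and nuisance functions with one square-integrable derivative. To our knowledge, neither the constant nor the order was known. The lower bound shows that any fixed shape of effect, scaled to lie within an explicit $L^1$ radius, can be concealed by measured confounders. Against weighting methods with moderate weights, twice that radius can be concealed.

The mechanism is as follows. There are roughly $(p/k)^k$ interactions of order $k$. Under a unit gradient bound, a random combination of them can have variance $C_P/k$. Placed in both nuisance functions, it creates a bias of order $1/k$. The combination behaves like an unmeasured confounder if $(p/k)^k\gg n^2$. Moderate weights already miss it if $(p/k)^k\gg n$. The role of $n^2$ is familiar from Robins et al. (2008, 2009). In place of their disjoint bumps we use a Gaussian random polynomial, regularized so that its Lipschitz constant is asymptotically the smallest possible.

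Section 2 sets out the model and Section 3 defines the learner. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Preliminaries

We observe $n$ independent copies of $O=(X,A,Y)$, with $X\in\mathcal X=[-1,1]^p$, $A\in\{0,1\}$ and $Y=Y(A)$. Write
$$e(x)=\Pr(A=1\mid X=x),\quad m(x)=\mathbb E[Y\mid X=x],\quad \tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x].$$
The norm of $L^2(P_X)$ is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and the Frobenius norm is $\|\cdot\|_F$.

**Assumption 1 (No unmeasured confounding).** $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$, and $|Y(0)|,|Y(1)|\le1$.

**Assumption 2 (Positivity).** $\eta\le e\le1-\eta$, where $0<\eta<1/2$.

**Assumption 3 (Central mean subspace).** $\tau(x)=f(B^\top x)$, where $B\in\mathbb R^{p\times u}$ has orthonormal columns and $f$ is 1-Lipschitz.

**Assumption 4 (Covariates).** The coordinates $X^{(1)},\dots,X^{(p)}$ are i.i.d. with a known, positive, Lipschitz density $q$ on $[-1,1]$.

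**Assumption 5 (Nuisance functions).** $e$ and $m$ have weak gradients with $\|\nabla e\|\le L_e$ and $\|\nabla m\|\le L_m$.

The quantities $\eta,q,u\ge1$ and $L_e,L_m>0$ are fixed. Constants $c,C$ may depend on these and on other quantities fixed in a proof, but never on $n$ or $p$. Let $\mathcal P_p$ be the set of laws satisfying Assumptions 1–5. Let $\mathcal P_p^{\rm Lip}\subset\mathcal P_p$ consist of those for which $e$ is $L_e$-Lipschitz and $m$ is $L_m$-Lipschitz.

Assumption 1 gives
$$\mathbb E[Y\mid X,A]=m(X)+\{A-e(X)\}\tau(X),\qquad \operatorname{Cov}(A,Y\mid X)=\{e(1-e)\tau\}(X).\tag{1}$$

A rule $d:\mathcal X\to[0,1]$ specifies the probability of treatment. With $d^*=\mathbb 1\{\tau>0\}$, define
$$\operatorname{Reg}(d)=\mathbb E[\tau(X)\{d^*(X)-d(X)\}],\qquad \mathfrak R(n,p)=\inf_{\hat d}\sup_{P\in\mathcal P_p}\mathbb E_P\operatorname{Reg}(\hat d).$$
The infimum covers all procedures, including randomized ones. Define $\mathfrak R^{\rm Lip}(n,p)$ in the same way over $\mathcal P^{\rm Lip}_p$.

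Let $\varphi_0=1,\varphi_1,\dots$ be the orthonormal Neumann eigenfunctions of $g\mapsto-(qg')'/q$ in $L^2(q)$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. The Poincaré constant is $C_P=1/\lambda_1$. It equals $4/\pi^2$ for uniform covariates.

Our asymptotic regime is
$$n\to\infty,\qquad \frac{\log p}{\log n}\to0,\qquad \frac{\log n}{p}\to0.\tag{G}$$
Put
$$\ell=\frac{\log n}{\log(p/\log n)},\qquad r=r(n,p)=\frac{C_PL_eL_m}{2\eta(1-\eta)\,\ell}.$$
Under (G), $\ell\to\infty$, and $\ell\le\log n$ for large $n$.

## 3 Method

### 3.1 A residual-weighted criterion

Let $\Pi$ be the orthogonal projection onto a $D$-dimensional subspace $\mathcal L\subset L^2(P_X)$, and let $K$ be its kernel. Consider
$$\Psi(d)=\mathbb E\big[d(X)\{A-\Pi e(X)\}\{Y-\Pi m(X)\}\big].$$
By (1),
$$\Psi(d)=\mathbb E[d\,e(1-e)\tau]+\mathbb E[d\,(e-\Pi e)(m-\Pi m)].\tag{2}$$
The first term is maximized by $d^*$. The residuals are those of Robinson (1988) and Nie and Wager (2021). Reweighting the population without changing the optimal rule is the retargeting idea of Kallus (2021).

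### 3.2 Estimation from pairs

We will take $D$ much larger than $n$, so we do not estimate $\Pi e$ and $\Pi m$ separately. Following the second-order construction of Robins et al. (2008), set
$$K_d(x,y)=\int d(z)K(z,x)K(z,y)\,dP_X(z),$$
$$H_d(O_1,O_2)=d(X_1)\{A_1Y_1-K(X_1,X_2)(A_1Y_2+Y_1A_2)\}+K_d(X_1,X_2)A_1Y_2.$$
Then $\mathbb EH_d=\Psi(d)$.

### 3.3 Estimation of the ITR

Let $\mathcal D$ be a finite class of rules and let $\delta\in(0,1/2]$. Form $J=\lceil8\log(|\mathcal D|/\delta)\rceil$ disjoint blocks of $b=\lfloor n/J\rfloor$ observations. In each block, average $H_d$ over ordered pairs of distinct observations. Let $\hat\Psi(d)$ be the median of these averages, a standard robust device (see Joly and Lugosi, 2016). The estimated rule is
$$\hat d\in\arg\max_{d\in\mathcal D}\hat\Psi(d).$$

To attain the minimax regret, we take $\mathcal D=\{\mathbb 1(g>0)\}$ with $g$ ranging over a $\delta$-net of the effects allowed by Assumption 3. We take
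$$\mathcal L=\mathcal L_t=\operatorname{span}\Big\{\prod_{l=1}^p\varphi_{j_l}(x^{(l)}):\ \sum_l\lambda_{j_l}\le\lambda_1t\Big\},$$
with $t$ slightly below $2\ell$. These choices do not require $B$, $\eta$, $L_e$ or $L_m$.

## 4 Theoretical guarantees

We start with a finite-sample bound for the learner.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $P_X$ is known, $b\ge2$, and $\mathcal D$ contains a rule with regret at most $\delta$. Then*
$$\eta(1-\eta)\,\mathbb E\operatorname{Reg}(\hat d)\le\|e-\Pi e\|\,\|m-\Pi m\|+32\Big(\frac1b+\frac D{b^2}\Big)^{1/2}+\delta.$$

The next theorem underlies all our lower bounds. For a function $\tau_0$ with $|\tau_0|\le1/2$, let $P_0$ be the randomized trial with outcomes in $\{-1,1\}$, constant propensity score $e_0=\eta+\ell^{-1/4}$, regression $m=0$, and effect $\tau_0$.

**Theorem 1.** *Assume (G). Let $h$ be a fixed Lipschitz function of finitely many coordinates, with $\mathbb E|h(X)|<1$. There is $\gamma\in(0,1/2]$ such that the following holds for $j\in\{1,2\}$ and every sequence of 1-Lipschitz functions $\tau_0$ with $|\tau_0|\le\gamma$.*

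*For large $n$, there is a prior on laws that satisfy Assumptions 1, 2, 4 and 5 and all have effect*
$$\tau=\tau_0+j\,r\,h.$$
*The resulting mixture $Q$ of $n$-sample laws satisfies:*

*(a) $\operatorname{TV}(Q,P_0^n)\to0$ if $j=1$;*

*(b) $\operatorname{KL}(Q\,\|\,P_0^n)\le n^{1-c}$ for some $c>0$ if $j=2$.*

*If $\sup|h|<1$, the prior can be chosen so that $e$ is $L_e$-Lipschitz and $m$ is $L_m$-Lipschitz.*

In part (a), the data look like a trial with the wrong effect, even though every confounder is recorded. Combining this with Proposition 1 identifies the minimax regret.

**Theorem 2.** *Under (G),*
$$\mathfrak R(n,p)=\{1+o(1)\}\,r,\qquad \{\tfrac12-o(1)\}\,r\le\mathfrak R^{\rm Lip}(n,p)\le\{1+o(1)\}\,r.$$
*The lower bounds remain valid if $B$ is known. The learner of Section 3 attains the upper bound.*

Perfect knowledge of the subspace therefore does not improve even the leading constant. The theorem also determines which growth rates of $p$ permit consistency.

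**Corollary 1.** *For any sequence $p=p_n\ge u$, we have $\mathfrak R(n,p)\to0$ if and only if $\log p/\log n\to0$. The same is true of $\mathfrak R^{\rm Lip}$.*

The restriction comes from allowing treatment assignment to depend on all covariates, as the following comparison shows.

**Proposition 2.** *Suppose that Assumptions 1–4 hold. Suppose also that $e$ is either known or an $L_e$-Lipschitz function of $u$ unknown orthonormal linear combinations of $X$. Then, with no smoothness condition on $m$, some procedure has expected regret at most $C(p/n)^{1/(2u+2)}$.*

We next consider the subspace itself. For a single-index effect, let $\beta$ be a unit vector spanning it, and let $\hat\beta$ be any estimator taking values in the unit sphere.

**Corollary 2.** *Assume (G).*

*(a) Let $h$ be a nonconstant Lipschitz function on $[-1,1]$ with $\mathbb E|h(X^{(1)})|<1$. Over laws in $\mathcal P_p$ with $\tau=r\,h(x^{(l)})$ for some $l\le p$, we have $\inf_P\mathbb E_P(\hat\beta^\top\beta)^2\to0$.*

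*(b) There is $\gamma>0$ such that, for any sequence $\nu\in[r,\gamma]$ and all large $n$,*
$$\sup_P\mathbb E_P\|\hat\beta\hat\beta^\top-\beta\beta^\top\|_F\ge\frac r{2\nu}.$$
*The supremum is over laws in $\mathcal P_p^{\rm Lip}$ with $\tau=\nu x^{(1)}\pm rx^{(2)}/2$.*

Thus, under gradient bounds on the nuisance functions, Remark S1 of Son et al. (2026) has no analogue for estimated weights with a rate $p^Cn^{-c}$. This is so even for linear effects of fixed size.

Finally, we consider weighting. Let $\hat w_i\ge1$ be any functions of $(X_l,A_l)_{l\le n}$ such that
$$\sup_{P\in\mathcal P_p^{\rm Lip}}\mathbb E_P\Big[\frac1n\sum_i\hat w_i^2\Big]\le n^{o(1)}.\tag{3}$$
Kernel balancing weights are computed from these variables and are constrained to be at least one. Condition (3) is weaker than convergence in $L^2$, uniformly over the model, to the inverse propensity weights.

Let $\mathcal D_n$ be a nonrandom class of $\{0,1\}$-valued rules. Assume that it contains $d\equiv1$ and has VC dimension at most $n^{1-c_0}$ for some $c_0>0$. Define
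$$\hat V(d)=\frac1n\sum_i\hat w_i(Y_i-\hat g_i)\,\mathbb 1\{d(X_i)=A_i\}.$$

**Theorem 3.** *Assume (G) and the preceding conditions.*

*(a) If $\hat g=0$, every maximizer $\hat d$ of $\hat V$ over $\mathcal D_n$ satisfies*
$$\sup_{P\in\mathcal P^{\rm Lip}_p}\mathbb E_P\operatorname{Reg}(\hat d)\ge\{2-o(1)\}\,r.$$

*(b) Let $\hat g=SY$, where the matrix $S$ is computed from $(X_l,A_l)_{l\le n}$ and has operator norm at most $n^{o(1)}$. For each $\varepsilon\in(0,1)$, there are $c>0$ and, for large $n$, a law in $\mathcal P^{\rm Lip}_p$ under which $d\equiv1$ has regret $2(1-\varepsilon)r$ but*
$$\mathbb E\max_{d\in\mathcal D_n}|\hat V(d)|\le n^{-c}.$$

For fixed $a>0$, we have $r(n^a,p)\sim r(n,p)/a$. By part (a), OWL with $n^a$ observations and any $a<2$ has larger worst-case regret than the learner of Section 3 has with $n$.

Part (b) concerns augmented criteria. It includes the linear augmentation of Son et al. (2026) when $\max_i\hat w_i\le n^{o(1)}$. Such a criterion can be flat to polynomial accuracy while the rules differ in value by almost $2r$.

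## 5 Conclusion

Under Assumptions 1–5 and (G), letting confounding leave the effect subspace changes the best possible regret from a power of $p/n$ to $r(n,p)$. The lower bound applies to every procedure, including that of Son et al. (2026). It is compatible with their consistency results for fixed $p$. It does not exclude faster rates under stronger conditions, such as dimension-free bounds on the kernel norms of the nuisance functions.

Several questions remain. Our upper bound uses the known covariate law and a search over a large finite class, so it is not a practical algorithm. For the Lipschitz subclass, we locate the constant only within a factor of two. For subspace estimation we give only lower bounds. Theorem 3 concerns the zero–one criterion, and does not analyze surrogate losses or classes selected from the outcomes.

# Supplementary Material

We repeatedly use the following calculation. Under (G), if $t\sim\theta\ell$ for a fixed $\theta>0$, then
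$$t\log(p/t)+O(t)=\{\theta+o(1)\}\log n.\tag{S1}$$
Indeed, with $z=\log(p/\log n)\to\infty$, we have $t\sim\theta\log n/z$ and $\log(p/t)=z+\log z+O(1)$.

## S1 Proof of Proposition 1

The conditional expectations of $H_d$ are
$$\mathbb E[H_d\mid O_1]=d(X_1)\{A_1Y_1-A_1\Pi m(X_1)-Y_1\Pi e(X_1)\}+A_1\Pi(d\,\Pi m)(X_1),$$
$$\mathbb E[H_d\mid O_2]=\mathbb E[d(X)AY]-Y_2\Pi(de)(X_2)-A_2\Pi(dm)(X_2)+Y_2\Pi(d\,\Pi e)(X_2).$$
Both have $L^2$ norm at most 4, because $\Pi$ and multiplication by $d$ are contractions. The operators with kernels $K$ and $K_d$ have rank at most $D$ and norm at most one. Hence $\mathbb EH_d^2\le(1+3\sqrt D)^2\le16D$.

Hoeffding's variance formula, applied to the symmetrized kernel, bounds the variance of a block average by
$$\frac{64}b+\frac{32D}{b(b-1)}\le64\Big(\frac1b+\frac D{b^2}\Big).$$
Put $\zeta=16(1/b+D/b^2)^{1/2}$. By Chebyshev's inequality, each block average has error greater than $\zeta$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-J/8}$. Therefore $\max_{d}|\hat\Psi(d)-\Psi(d)|\le\zeta$ with probability at least $1-\delta$.

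Let $d_0\in\mathcal D$ have regret at most $\delta$. The function $\tau(d^*-d)$ is nonnegative for every rule $d$. On the preceding event, (2) gives
$$\begin{aligned}\eta(1-\eta)\operatorname{Reg}(\hat d)&\le\mathbb E_X[e(1-e)\tau(d^*-\hat d)]\\&\le\delta/4+\Psi(d_0)-\Psi(\hat d)+\mathbb E_X|(e-\Pi e)(m-\Pi m)|\\&\le\delta/4+2\zeta+\|e-\Pi e\|\,\|m-\Pi m\|.\end{aligned}$$
The left side is always at most $1/2$. Taking expectations finishes the proof. ∎

## S2 Proof of Theorem 1

### S2.1 Step 1: A Lipschitz field with nearly independent values

For $M>0$, let $T(z)=\max\{-M,\min(z,M)\}$.

**Lemma S1.** *Assume (G). Fix $\varepsilon\in(0,1)$ and $M,\theta>0$. Put $k=\lceil\theta\ell\rceil$ and $R=(1+\varepsilon)\sqrt{\lambda_1k}$. There are a centered Gaussian field $F$ of unit variance and a random function $G$, jointly independent of the covariates, such that:*

*(i) $|G|\le M$ and $G$ is $R$-Lipschitz on $\mathcal X$;*

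*(ii) $\mathbb E|G(X)-T(F(X))|\le n^{-2+o(1)}$;*

*(iii) the covariance matrix $\Sigma$ of $(F(X_i))_{i\le n}$, given the covariates, satisfies $\mathbb E\|\Sigma-I\|_F^2\le n^{2-\theta+o(1)}$.*

*Proof.* Write $\psi=\varphi_1$. Under $q$, it has mean zero and variance one, and $\mathbb E(\psi')^2=\lambda_1$. The equation $(q\psi')'=-\lambda_1q\psi$ and Assumption 4 imply that $\psi,\psi',\psi''$ are bounded.

Apply $\psi$ and $\psi'$ coordinatewise to vectors, and put $\sigma(x)=\psi(x)/|\psi(x)|$. The univariate function $\psi$ has exactly one zero, so $\sigma$ is defined except at one point of $\mathcal X$, which we omit. Let $\xi$ be a tensor of order $k$ with independent standard normal entries. Define
$$F(x)=\langle\xi,\sigma(x)^{\otimes k}\rangle,\qquad G(x)=\inf_{y\in\mathcal X}\{T(F(y))+R|x-y|\}.$$
Here $F$ is built from the classical Kostlan random polynomial, and $\mathbb EF(x)F(y)=\langle\sigma(x),\sigma(y)\rangle^k$. Property (i) is immediate.

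Call $x$ *typical* if
$$|\psi(x)|^2\ge p/2,\qquad |\psi'(x)|\le(1+\varepsilon/3)\sqrt{\lambda_1}\,|\psi(x)|.$$
By Hoeffding's inequality, $X$ is typical with probability at least $1-Ce^{-cp}$.

For independent $X$ and $X'$, the inner product $\langle\psi(X),\psi(X')\rangle$ is a sum of $p$ independent, bounded, centered variables. Its moment of order $2k$ is therefore at most $(Ckp)^k$. Hence
$$\mathbb E\langle\sigma(X),\sigma(X')\rangle^{2k}\le(Ck/p)^k+Ce^{-cp}\le n^{-\theta+o(1)},$$
by (S1) and $\log n=o(p)$. Summing over the off-diagonal entries of $\Sigma$ proves (iii).

For (ii), we use two standard facts about centered Gaussian processes (Adler and Taylor, 2007, Chapter 2). The Sudakov–Fernique inequality says that a process with smaller increment variances has a smaller expected supremum. The Borell–TIS inequality says that the supremum exceeds its mean by $z$ with probability at most $e^{-z^2/(2v)}$, where $v$ is the maximal variance.

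Fix a typical $x$ and $s\in(0,1]$. All suprema below are over $y\in\mathcal X$ with $|y-x|\le s$. For such $y$, we have $|\psi(y)-\psi(x)|\le Cs$ and
$$\sigma(y)-\sigma(x)=\frac{\psi(y)-\psi(x)}{|\psi(x)|}+\frac{|\psi(x)|-|\psi(y)|}{|\psi(x)|}\,\sigma(y).\tag{S2}$$
In particular, $|\sigma(y)-\sigma(x)|\le Cs/\sqrt p$.

Let $g\sim N(0,I_p)$. Taylor's formula gives
$$|\langle g,\psi(y)-\psi(x)\rangle|\le s\Big\{\sum_lg_l^2\psi'(x^{(l)})^2\Big\}^{1/2}+Cs^2\max_l|g_l|.$$
Also,
$$\mathbb E\sup_y|\langle g,\sigma(y)\rangle|\le1+C\,\mathbb E|g|/\sqrt p\le C.$$
Substituting these bounds into (S2), we obtain, for large $n$,
$$\mathbb E\sup_y\langle g,\sigma(x)-\sigma(y)\rangle\le s\Big\{\frac{|\psi'(x)|}{|\psi(x)|}+C\sqrt{\frac{\log p}p}\Big\}\le s(1+\varepsilon/2)\sqrt{\lambda_1}.$$

Since $1-\rho^k\le k(1-\rho)$ for $|\rho|\le1$,
$$\mathbb E\{F(y)-F(y')\}^2\le k|\sigma(y)-\sigma(y')|^2.$$
Sudakov–Fernique therefore gives
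$$\mathbb E\sup_y\{F(x)-F(y)\}\le s(1+\varepsilon/2)\sqrt{\lambda_1k}.$$
The variances of $F(x)-F(y)$ are at most $Cks^2/p$. Borell–TIS then gives
$$\Pr\Big[\sup_y\{F(x)-F(y)\}>Rs\Big]\le e^{-cp}.$$

Take a union bound over $s=i/n^2$ for $1\le i\le n^2$. With probability at least $1-n^2e^{-cp}$,
$$T(F(x))-T(F(y))\le R|x-y|+Rn^{-2}$$
whenever $|x-y|\le1$. The same inequality holds for $|x-y|>1$ once $R\ge2M$. On this event, $0\le T(F(x))-G(x)\le Rn^{-2}$. Averaging over $x$ bounds the expectation in (ii) by $Rn^{-2}+Cn^2e^{-cp}$. Since $R=O(\sqrt{\log n})$, this proves (ii). ∎

### S2.2 Step 2: Construction of the prior

In the general case, put
$$a=(|h|+1-\mathbb E|h|)^{1/2},$$
and let $\|\cdot\|_*$ be the $L^2(P_X)$ norm. For the Lipschitz assertion, put $a=1$ and let $\|\cdot\|_*$ be the supremum norm. In both cases, $a$ and $h/a$ are fixed bounded Lipschitz functions, $\|a\|_*=1$, and $\|h/a\|_*<1$. In the first case, the last inequality follows from $h^2/a^2\le|h|$.

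Choose $\varepsilon>0$ so that
$$\|h/a\|_*\,\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}<1.\tag{S3}$$
Choose $M$ so that $\kappa=\mathbb ET(Z)^2\ge1-\varepsilon$ for $Z\sim N(0,1)$. Apply Lemma S1 with $\theta=2(1+\varepsilon)/j$. With $v_0=e_0(1-e_0)$, define
$$e=e_0+(1-\varepsilon)L_e\,a\,\frac GR,\qquad m=-c_n\,\frac ha\,\frac GR+(e-e_0)\tau,\qquad c_n=\frac{v_0\,j\,r\,R^2}{(1-\varepsilon)L_e\kappa}.\tag{S4}$$
The definitions of $r$ and $R$ give
$$c_n\to\frac{L_m(1+\varepsilon)^3}{(1-\varepsilon)\kappa}\le\frac{L_m(1+\varepsilon)^3}{(1-\varepsilon)^2}.$$

Both $e-e_0$ and $m$ are uniformly $O(\ell^{-1/2})$. Thus Assumption 2 holds for large $n$. Since $|\nabla G|\le R$, $|G|\le M$ and $R\to\infty$, the product rule gives
$$\|\nabla e\|_*\le(1-\varepsilon)L_e+o(1),\qquad \|\nabla m\|_*\le c_n\|h/a\|_*+\gamma L_e+o(1).$$
By (S3), we can fix $\gamma\in(0,1/2]$ so that these are eventually below $L_e$ and $L_m$. All the bounds are uniform over realizations of $G$.

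Given $X$ and $G$, draw $A$ with mean $e(X)$. Independently, draw potential outcomes in $\{-1,1\}$ with means $m-e\tau$ and $m+(1-e)\tau$. These means lie in $[-1,1]$ for large $n$. The resulting law has effect $\tau$ and regression $m$, and satisfies the required assumptions.

### S2.3 Step 3: Comparison with the trial

The conditional law of $(A,Y)$ depends on $G$ only through $z=G(X)$. Denote it by $\Gamma(\cdot\mid x,z)$. Its four probabilities are Lipschitz in $z\in[-M,M]$, uniformly in $x$, $n$ and $p$. They are affine functions of the three moments
$$\mathbb EA=e,\qquad\mathbb EY=m,\qquad\mathbb E[AY]=em+e(1-e)\tau.$$

Fix $x$, replace $G(x)$ by $T(Z)$, and average over $Z\sim N(0,1)$. The first two moments become $e_0$ and $0$. Write $\omega=\mathbb E(e-e_0)^2$. By (S4), the third becomes
$$(-v_0jrh+\omega\tau)+(v_0-\omega)\tau=v_0\tau_0.$$
These are the moments under $P_0$. Consequently,
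$$\mathbb E\,\Gamma(\cdot\mid x,T(Z))=P_0(\cdot\mid x).\tag{S5}$$

*Part (a).* By Lemma S1(ii), replacing each $G(X_i)$ by $T(F(X_i))$ changes the sample law by at most $n^{-1+o(1)}$ in total variation. Next,
$$\operatorname{TV}\{N(0,\Sigma),N(0,I)\}\le2\|\Sigma-I\|_F.$$
This is trivial if $\|\Sigma-I\|_F>1/2$. Otherwise it follows from Pinsker's inequality, because the Gaussian divergence is at most $\|\Sigma-I\|_F^2/2$.

Here $\theta=2+2\varepsilon$. By Lemma S1(iii), replacing the $F(X_i)$ by independent standard normals costs at most $n^{-\varepsilon+o(1)}$. By (S5), the resulting law is $P_0^n$.

*Part (b).* Now $\theta=1+\varepsilon$. Given the covariates, couple $(F(X_i))_i$ with a standard normal vector $(Z_i)_i$ so that it equals $\Sigma^{1/2}Z$. Since $|\sqrt s-1|\le|s-1|$ for $s\ge0$,
$$\frac1n\sum_i\mathbb E\{F(X_i)-Z_i\}^2\le\frac1n\mathbb E\|\Sigma-I\|_F^2\le n^{-\varepsilon+o(1)}.$$

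For each $i$ independently, maximally couple
$$U_i\sim\Gamma(\cdot\mid X_i,G(X_i)),\qquad U_i'\sim\Gamma(\cdot\mid X_i,T(Z_i)).$$
Write $\mathbf X$, $U$, $U'$ for the full vectors. Then $(\mathbf X,U)\sim Q$, and $(\mathbf X,U')\sim P_0^n$ by (S5). Lemma S1(ii) and the preceding display give
$$\bar\delta=\frac1n\sum_i\Pr(U_i\ne U_i')\le n^{-\varepsilon/2+o(1)}.$$

We convert this into a divergence bound by continuity of entropy (compare Polyanskiy and Wu, 2016). Let $\mathsf H$ denote entropy and $\mathsf h$ the binary entropy function. Each of the four probabilities under $P_0$ is at least $\eta/4$, so
$$\mathbb E[-\log P_0^n(U\mid\mathbf X)]\le\mathsf H(U'\mid\mathbf X)+n\bar\delta\log(4/\eta).$$
Fano's inequality and concavity give
$$\mathsf H(U'\mid\mathbf X)-\mathsf H(U\mid\mathbf X)\le\sum_i\mathsf H(U_i'\mid U_i)\le n\{\mathsf h(\bar\delta)+\bar\delta\log3\}.$$
Therefore
$$\operatorname{KL}(Q\,\|\,P_0^n)=\mathbb E[-\log P_0^n(U\mid\mathbf X)]-\mathsf H(U\mid\mathbf X)\le n^{1-\varepsilon/2+o(1)}.\qquad∎$$

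## S3 Proof of Theorem 2

### S3.1 Upper bound

**Lemma S2.** *Fix $L>0$ and let $\delta\le1/2$. The functions $f(B^\top x)$, with $B^\top B=I_u$, $|f|\le2$ and $f$ $L$-Lipschitz, have an $L^2(P_X)$ $\delta$-net of log-cardinality at most $Cp\delta^{-2u}$.*

*Proof.* Absorb $B^\top\mathbb EX$ into $f$, so that we may center $X$. Then $\mathbb E|(B-B')^\top X|^2\le\|B-B'\|_F^2$. A net of $(C/\delta)^{pu}$ matrices with orthonormal columns therefore gives error at most $\delta/3$.

For each such matrix, $\mathbb E|B'^\top X|^2\le u$. By Markov's inequality, setting $f$ to zero outside a ball of radius $C/\delta$ costs at most $\delta/3$. On this ball, the usual grid construction gives a supremum-norm $\delta/3$-net of bounded $L$-Lipschitz functions with log-cardinality at most $C\delta^{-2u}$. Finally, $pu\log(C/\delta)\le Cp\delta^{-2u}$. ∎

Since $|\tau|\le2$, we may truncate the link in Assumption 3 to $[-2,2]$. Also, $\operatorname{Reg}(\mathbb 1\{g>0\})\le\mathbb E|\tau-g|$. Take $\delta=(\log n)^{-2}=o(r)$. Lemma S2 supplies a class $\mathcal D$ for Proposition 1 with $J=n^{o(1)}$ and $b=n^{1-o(1)}$.

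In the tensor eigenbasis, a function $g$ with coefficients $g_{\mathbf j}$ satisfies
$$\|\nabla g\|^2=\sum_{\mathbf j}\Big(\sum_l\lambda_{j_l}\Big)g_{\mathbf j}^2.$$
For $\mathcal L=\mathcal L_t$, it follows that
$$\|e-\Pi e\|\,\|m-\Pi m\|\le C_PL_eL_m/t.$$

To bound $D$, note that $\lambda_i\ge ci^2$, by min–max comparison with the uniform density. For $s\ge1$,
$$\sum_{i\ge1}e^{-s\lambda_i/\lambda_1}\le e^{1-s}\sum_{i\ge1}e^{-\lambda_i/\lambda_1}\le Ce^{-s}.$$
Taking $s=\log(p/t)$ gives
$$D\le e^{st}\Big(\sum_{i\ge0}e^{-s\lambda_i/\lambda_1}\Big)^p\le\exp\{t\log(p/t)+Ct\}.$$

Fix $\varepsilon\in(0,1)$ and put $t=(2-\varepsilon)\ell$. By (S1), $D\le n^{2-\varepsilon+o(1)}$. Proposition 1 now gives, uniformly over $\mathcal P_p$,
$$\mathbb E\operatorname{Reg}(\hat d)\le\frac{2r}{2-\varepsilon}+n^{-\varepsilon/2+o(1)}+o(r).$$
The middle term is $o(r)$ because $r\ge c/\log n$. Letting $\varepsilon$ decrease to zero sufficiently slowly proves the upper bound.

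### S3.2 Lower bound

Fix an integer $N\ge2$ and $\varepsilon\in(0,1)$. Divide $[-1,1]$ into $N$ intervals of probability $1/N$. Choose Lipschitz functions $\chi_i$ of $x^{(1)}$ with values in $[0,1]$, supported in the respective intervals, with $\mathbb E\chi_i=(1-\varepsilon)/N$.

Apply Theorem 1(a) with $\tau_0=r$ and $h=-N\chi_i$. This gives effects
$$\tau_i=r(1-N\chi_i),\qquad i=1,\dots,N,$$
whose mixtures are all within $o(1)$ of the same trial in total variation. For large $n$, these effects satisfy Assumption 3 with one fixed $B$.

At every $x$, at least $N-1$ of the $\tau_i$ equal $r$. Moreover, their average is $r(1-\sum_i\chi_i)$, which is nonnegative and has expectation $r\varepsilon$. Every rule $d$ therefore satisfies
$$\frac1N\sum_i\operatorname{Reg}_i(d)=\frac1N\sum_i\mathbb E[\tau_i^+-\tau_id]\ge r\Big(1-\frac1N-\varepsilon\Big).$$
Each regret is at most $\mathbb E|\tau_i|\le2r$. Replacing the common trial law by the respective mixtures thus changes the average expected regret by $o(r)$. Letting $N\to\infty$ and $\varepsilon\to0$ gives $\liminf\mathfrak R/r\ge1$.

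For $\mathcal P_p^{\rm Lip}$, take $\tau_0=0$ and $h=\pm(1-\varepsilon)$. The two regrets of any rule sum to $(1-\varepsilon)r$. The same comparison gives $\liminf\mathfrak R^{\rm Lip}/r\ge1/2$. ∎

## S4 Proof of Corollary 1

The minimax regret is nonincreasing in $n$. It is also nondecreasing in $p$. To see this, append simulated independent covariates to the sample, apply a procedure for the larger dimension, and average its rule over the added coordinates.

Suppose that $\log p/\log n\to0$. The dimension $p'=\max\{p,\lceil\log^2n\rceil\}$ satisfies (G). Hence $\mathfrak R(n,p)\le\mathfrak R(n,p')\to0$.

Conversely, suppose that $p\ge n^c$ and $\mathfrak R(n,p)\to0$ along a subsequence. Choose $a_n\to\infty$ so slowly that $a_n\le\log p$ and $a_n\mathfrak R(n,p)\to0$. Put $n'=\lceil p^{a_n}\rceil$, which eventually exceeds $n$. The pairs $(n',p)$ satisfy (G), and $r(n',p)$ is of order $1/a_n$. Theorem 2 then contradicts
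$$\mathfrak R(n',p)\le\mathfrak R(n,p)=o(1/a_n).$$
The argument for $\mathfrak R^{\rm Lip}$ is identical. ∎

## S5 Proof of Proposition 2

Put $\delta=(p/n)^{1/(2u+2)}$. We may assume that $\delta$ is below a small constant, since regret is at most 2. The nets in Lemma S2 have log-cardinality at most $Cp\delta^{-2u}=Cn\delta^2$.

If $e$ is known, set $\hat e=e$. Otherwise, truncate the functions in a $\delta$-net for $e$ to $[\eta,1-\eta]$, and choose $\hat e$ among them by least squares on half of the sample. For bounded responses and $N$ bounded candidates, least squares satisfies
$$\mathbb E\|\hat e-e\|^2\le2\min_g\|g-e\|^2+\frac{C(1+\log N)}n$$
(Györfi et al., 2002, Theorem 7.1). Hence $\mathbb E\|\hat e-e\|\le C\delta$.

Apply Proposition 1 to the other half, conditionally on $\hat e$, with $\mathcal L=\operatorname{span}(\hat e)$. Then $D=1$, $\|e-\Pi e\|\le\|e-\hat e\|$, $\|m-\Pi m\|\le1$ and $1/b\le C\delta^2$. The expected regret is at most $C\delta$. ∎

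## S6 Proof of Corollary 2

For (a), apply Theorem 1(a) with $\tau_0=0$. By permuting coordinates, we obtain mixtures for all $l\le p$ at the same distance $o(1)$ from $P_0^n$. Under $P_0^n$, some coordinate of $\hat\beta$ has second moment at most $1/p$. Under the corresponding mixture, $\mathbb E(\hat\beta^\top\beta)^2\le1/p+o(1)$.

For (b), take $\tau_0=\nu x^{(1)}$ and $h=\pm x^{(2)}/2$. The two mixtures are at total variation distance $o(1)$. The two projection matrices are at Frobenius distance
$$\frac{\sqrt2\,\nu r}{\nu^2+r^2/4}\ge\frac{4\sqrt2}5\,\frac r\nu.$$
By the triangle inequality, the sum of the two mixture risks is at least this distance times $1-o(1)$. Since $2\sqrt2/5>1/2$, the claim follows. ∎

## S7 Proof of Theorem 3

### S7.1 Weighted averages under the mixture

Let $Q$ be a mixture on $\mathcal P_p^{\rm Lip}$ from Theorem 1(b), with constant $\tau_0$. Let $\mathcal G$ be generated by all covariates and treatments. Put
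$$\epsilon_i=Y_i-(A_i-e_0)\tau_0.$$
Under $P_0^n$, given $\mathcal G$, these variables are independent and centered. Each ranges over an interval of length 2.

Let $\Omega$ be a $\mathcal G$-measurable finite set of vectors with $\log|\Omega|\le n^{1-c}$. Suppose that $|\omega|^2\le nW$ for all $\omega\in\Omega$, where $W$ is $\mathcal G$-measurable and $\mathbb E_QW\le n^{o(1)}$. Define
$$\Delta=\max_{\omega\in\Omega}\Big|\frac1n\sum_i\omega_i\epsilon_i\Big|.$$
Hoeffding's lemma gives, for $s>0$,
$$\mathbb E_{P_0}[e^{s\Delta}\mid\mathcal G]\le2|\Omega|\,e^{s^2W/(2n)}.$$

Let $I$ be the divergence between the conditional laws of the outcomes under $Q$ and $P_0^n$, given $\mathcal G$. The Donsker–Varadhan inequality states that
$$s\,\mathbb E_Q[\Delta\mid\mathcal G]\le I+\log\mathbb E_{P_0}[e^{s\Delta}\mid\mathcal G].$$
Optimizing over $s$ yields
$$\mathbb E_Q[\Delta\mid\mathcal G]\le\{2W(I+\log(2|\Omega|))/n\}^{1/2}.$$
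By the chain rule, $\mathbb E_QI\le\operatorname{KL}(Q\,\|\,P_0^n)\le n^{1-c}$. The Cauchy–Schwarz inequality now gives, for some $c'>0$ and large $n$,
$$\mathbb E_Q\Delta\le n^{-c'}.\tag{S6}$$

By Sauer's lemma, the logarithm of the number of labelings of the sample by $\mathcal D_n$ is $O(n^{1-c_0}\log n)$. We may therefore index $\Omega$ by these labelings.

### S7.2 Part (a)

Fix $\varepsilon\in(0,1/2)$. Take $\tau_0=\varepsilon r$ and $h=-(1-\varepsilon)$, so that the true effect is $\tau=-(2-3\varepsilon)r$. Use (S6) with
$$\omega_i=\hat w_i(2A_i-1)\{1-d(X_i)\},\qquad W=\frac1n\sum_i\hat w_i^2.$$
We have $\hat w_i\ge1$ and $(2A_i-1)(A_i-e_0)\ge\eta$. Since $d\equiv1$ belongs to $\mathcal D_n$,
$$0\ge\hat V(1)-\hat V(\hat d)\ge\eta\varepsilon r\cdot\frac1n\sum_i\{1-\hat d(X_i)\}-\Delta.$$
By (S6) and $r\ge c/\log n$, the expected fraction of sample points left untreated by $\hat d$ tends to zero.

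For a class of VC dimension $V$, the expected maximal difference between empirical and population means is at most $C\sqrt{V/n}$. This tends to zero here, so $\mathbb E_Q\int\hat d\,dP_X\to1$. The effect is a negative constant, and hence
$$\mathbb E_Q\operatorname{Reg}(\hat d)=(2-3\varepsilon)\,r\,\mathbb E_Q\!\int\hat d\,dP_X=\{2-3\varepsilon-o(1)\}\,r.$$
The worst-case regret is at least this prior average, and $\varepsilon$ is arbitrary.

### S7.3 Part (b)

Take $\tau_0=0$ and $h=-(1-\varepsilon)$. Then $\epsilon_i=Y_i$, and $d\equiv1$ has regret $2(1-\varepsilon)r$. Write $\hat V(d)=n^{-1}\omega(d)^\top Y$, where
$$\omega(d)=(I_n-S)^\top\big(\hat w_i\mathbb 1\{d(X_i)=A_i\}\big)_{i\le n}.$$
We may take $W=(1+\|S\|_{\rm op})^2\,n^{-1}\sum_i\hat w_i^2$. Then (S6) bounds $\mathbb E_Q\max_d|\hat V(d)|$ by $n^{-c'}$. At least one law in the support of the prior satisfies the same bound. ∎
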